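# The Spectral Threshold Is Sharp for Polynomial Threshold Clustering of Gaussian Mixtures with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether other kernels or dimensionality reduction methods can find classes that the isolated eigenvectors of the linear kernel miss. We consider $n$ points in dimension $p=O(n)$ from a Gaussian mixture with a fixed number of classes, a common covariance of unknown orientation, and a well-conditioned total covariance. Under an explicit condition on the population spectrum, we prove that no algorithm whose pairwise decisions are functions of the signs of $n^{\kappa_0}$ polynomials of degree $n^{\kappa_0}$, for a small $\kappa_0>0$, clusters better than chance. No hardness conjecture is used. When $p$ is proportional to $n$ and the common covariance has a regular bulk without outliers, the condition holds everywhere below the spectral threshold. Above that threshold, the isolated eigenvectors are asymptotically Gaussian mixtures that reveal the classes. Apart from the critical point, the threshold is therefore exact for this class of algorithms. We give applications to nonlinear kernels, to the cost of not knowing the covariance, and to non-Gaussian component analysis.

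**Index Terms**—spectral clustering, kernel spectral clustering, polynomial threshold functions.

## I. INTRODUCTION

Random matrix theory gives a precise account of spectral clustering in high dimension. The method has two stages [2]:

1. Compute the eigenvectors attached to the isolated eigenvalues of a kernel matrix.
2. Run Expectation Maximization (EM) or k-means on their entries.

The first stage undergoes a phase transition [3]–[6]: an informative eigenvalue leaves the bulk only if the signal exceeds a threshold. Above this threshold, Kadavankandy and Couillet [1] showed that the eigenvector entries are asymptotically Gaussian, for block models and for isotropic two-class mixtures (see also [7]). They left open the case of general covariances and the behavior of other dimensionality reduction algorithms. Behind both questions lies a third. When the linear kernel shows nothing, can a better method succeed?

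With unlimited computation it sometimes can. This happens for isotropic mixtures with many classes [8], [9], and for two classes with unknown covariance [10]. Efficient algorithms are conjectured to fail in both settings [8], [10].

Much of the evidence comes from low-degree polynomials [11]–[15]. Those results concern white or whitened data, and they bound a correlation relative to the second moment of the polynomial. Such a bound does not control the *sign* of the polynomial, which is what a clustering decision uses. Ruling out thresholded polynomials was posed as an open problem in [16]. Diakonikolas, Kane, Liu and Pittas [17] obtained the first such bound, for testing in non-Gaussian component analysis. For a symmetric two-class mixture it requires $n<p^{1/2}$, so it does not reach the regime of [1].

This article makes three contributions. First, we prove a lower bound against polynomial threshold rules, for both clustering and testing, that allows any well-conditioned population spectrum (Theorem 1). Second, we show that in the regular spiked regime it meets the spectral threshold exactly (Theorem 2 and Corollary 1). Third, we deduce that a broad class of kernel embeddings fails below that threshold, and we raise the sample bound for whitened two-class mixtures from $p^{1/2}$ to essentially $p^2$. To our knowledge, Corollary 1 is the first sharp threshold for clustering by thresholded polynomials, even with isotropic noise.

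The proof compares the labels with Gaussian latent variables. It is inspired by the remark in [8] that spectral methods amount to a Gaussian prior on the labels. Smoothing the sign of a polynomial by means of its derivatives comes from [18]–[20], and its use with a hidden direction from [17]. Two ingredients let us reach the threshold. One is a Lindeberg argument [21] whose errors add up with a factor $\sqrt n$ rather than $n$. The other is an eigenvector delocalization bound that needs none of the spectral regularity assumed in local laws such as [22].

## II. A LOWER BOUND FOR POLYNOMIAL THRESHOLD RULES

### A. Data Model

Fix a sub-Gaussian law $\pi$ on $\mathbb R^r$ with zero mean and identity covariance. Let $q\ge2$ be an integer such that $\pi$ and $\mathcal N(0,\mathbf I_r)$ have the same moments up to order $q$. One can always take $q=2$, and $q=3$ if $\pi$ is symmetric. We observe

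$$\mathbf y_i=\mathbf R\,(\mathbf M\mathbf x_i+\boldsymbol\Sigma^{1/2}\mathbf z_i)\in\mathbb R^p,\qquad 1\le i\le n. \tag{1}$$

Here $\mathbf x_i\sim\pi$, $\mathbf z_i\sim\mathcal N(0,\mathbf I_p)$ and the Haar orthogonal matrix $\mathbf R$ are all independent. The matrices $\mathbf M\in\mathbb R^{p\times r}$ and $\boldsymbol\Sigma\succeq0$ are deterministic. We write $\mathbf Y,\mathbf X,\mathbf Z$ for the matrices with rows $\mathbf y_i^T,\mathbf x_i^T,\mathbf z_i^T$.

In a *$K$-class mixture*, $r=K-1$ and $\pi$ has $K$ atoms with weights $c_1,\dots,c_K$. The class $\mathcal C_a$ consists of the indices $i$ for which $\mathbf x_i$ is the $a$-th atom. Every centered Gaussian mixture with a common covariance has this form.

An algorithm may know $\pi,\mathbf M,\boldsymbol\Sigma$, but not $\mathbf R$. If it uses only inner products and distances, then $\mathbf R$ plays no role and our results hold for each fixed mixture. Otherwise they hold on average over $\mathbf R$.

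Let $\mathbf C=\boldsymbol\Sigma+\mathbf M\mathbf M^T$ be the total covariance, with eigenvalues $t_j$ and orthonormal eigenvectors $\mathbf e_j$. We assume throughout that, for a constant $C_0$,

$$p\le C_0n,\qquad \mathbf I\preceq\mathbf C\preceq C_0\mathbf I. \tag{2}$$

The matrix $\boldsymbol\Sigma$ itself may be singular.

### B. Clustering Rules

An algorithm that outputs a partition $\mathcal P$ of $\{1,\dots,n\}$ has *complexity at most $D$* if the following holds. For each pair $(i,j)$, the decision to put $i$ and $j$ together is a function of the signs of at most $D$ polynomials in $\mathbf Y$, each of degree at most $D$.

The polynomials may depend on the pair and on independent randomness. Their coefficients are unrestricted and need not be efficiently computable. Thresholded power iterations on polynomial kernels and thresholded moment statistics are examples.

We measure success by

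$$\Delta(\mathcal P)=\sum_{S\in\mathcal P}\sum_{a=1}^K\left(\frac{|S\cap\mathcal C_a|-c_a|S|}{n}\right)^2 .$$

If $\Delta(\mathcal P)\to0$ and $\mathcal P$ has $K$ parts, its accuracy is at most $\max_ac_a+o(1)$. This is the accuracy of putting all points in one cluster.

### C. The Lower Bound

Fix $\tau\in(0,1]$. Define the *resolution* at $t_j$ and the *visibility* of the means by

$$\delta_j=\max\Big\{\delta\in(0,1]:\ \frac1n\sum_{l=1}^p\frac{t_l^2}{(t_l-t_j)^2+\delta^2}\ge1+\tau\Big\},\qquad \mathcal V=\sum_{j=1}^p\frac{\|\mathbf M^T\mathbf e_j\|^2}{\sqrt n\,\delta_j}. \tag{3}$$

The term $l=j$ shows that $\delta_j\ge(2n)^{-1/2}$. A direction whose variance stands well apart from the others has $\delta_j$ of order $n^{-1/2}$. A direction hidden among many others has $\delta_j$ of order one.

Let $\mathbf Y^{[i]}$ be the data obtained by replacing $\mathbf x_i$ with an independent copy, all else being fixed. Let $\mathbf Y^G$ be the data (1) with $\pi$ replaced by $\mathcal N(0,\mathbf I_r)$. It is a sample from a single Gaussian with the same total covariance.

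*Theorem 1:* Assume (2) and $\mathcal V=O(n^{-1/(q+1)-\varepsilon})$ for fixed $\tau\in(0,1]$ and $\varepsilon\in(0,1)$. Then, uniformly over $i$ and over polynomials $f$ of degree at most $n^{\varepsilon/40}$,

$$\mathbb P\big(\operatorname{sgn}f(\mathbf Y)\ne\operatorname{sgn}f(\mathbf Y^{[i]})\big)=O(n^{-\varepsilon/10}), \tag{4}$$

$$\big|\mathbb P(f(\mathbf Y)\ge0)-\mathbb P(f(\mathbf Y^G)\ge0)\big|=O(n^{-\varepsilon/10}). \tag{5}$$

For a $K$-class mixture, every algorithm of complexity at most $n^{\varepsilon/40}$ satisfies

$$\mathbb E\,\Delta(\mathcal P)=O(n^{-\varepsilon/20}). \tag{6}$$

By (4), moving a point to another class almost never changes a decision, even a decision about that point. By (5), a thresholded polynomial cannot tell that there is more than one class. We have not optimized the exponents $\varepsilon/40$, $\varepsilon/20$ and $\varepsilon/10$.

The theorem does not cover all polynomial-time algorithms. Lattice reduction, for example, solves certain noiseless instances [23].

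## III. KERNEL SPECTRAL CLUSTERING

### A. The Spiked Regime

In this section $p/n\to c\in(0,\infty)$. We assume that the empirical spectral law of $\boldsymbol\Sigma$ converges to $\nu$, and that the spectrum of $\mathbf C$ converges in Hausdorff distance to a compact set $\Lambda$. Put

$$s(x)=c\int\frac{t^2}{(t-x)^2}\,d\nu(t)\in(0,\infty].$$

A *spike* is an isolated point $\ell$ of $\Lambda$ such that the number $d$ of eigenvalues of $\mathbf C$ converging to $\ell$ stays bounded. Let $\mathbf E\in\mathbb R^{p\times d}$ collect their eigenvectors. The linear kernel is $\mathbf K=\mathbf Y\mathbf Y^T/n$.

### B. Asymptotic Distribution of the Isolated Eigenvectors

*Theorem 2:* Let $\ell$ be a spike with $s(\ell)<1$, and set

$$\lambda=\ell+c\ell\int\frac{t\,d\nu(t)}{\ell-t},\qquad \boldsymbol\Gamma=\sqrt{\frac{1-s(\ell)}{\ell}}\;\mathbf M^T\mathbf E .$$

With probability tending to one, exactly $d$ eigenvalues of $\mathbf K$ lie in a small fixed neighborhood of $\lambda$, and they converge to $\lambda$. Their eigenspace has an orthonormal basis $\mathbf U$ such that, on an enlarged probability space,

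$$n^{-1/2}\big\|\sqrt n\,\mathbf U-\mathbf X\boldsymbol\Gamma-\mathbf G(\mathbf I-\boldsymbol\Gamma^T\boldsymbol\Gamma)^{1/2}\big\|_F\to0$$

in probability, where $\mathbf G$ is a standard Gaussian $n\times d$ matrix independent of $\mathbf X$.

For two balanced classes and $d=1$, the signs of the eigenvector thus have error rate $Q(|\Gamma|/\sqrt{1-\Gamma^2})+o(1)$, where $Q$ is the Gaussian tail function. For isotropic noise, $|\Gamma|$ is the mean $\gamma$ of [1, Theorem 2]. Theorem 2 uses known techniques [4], [5], [7]. We include it because it matches Theorem 1.

Call $\boldsymbol\Sigma$ *regular* if its eigenvalues approach $\operatorname{supp}\nu$ uniformly and $s>1$ on $\operatorname{supp}\nu$. The second condition holds if $\nu$ has finite support. It also holds if $\nu$ is supported on finitely many intervals and has a density bounded below on them.

*Corollary 1:* Consider a $K$-class mixture in the spiked regime with $\boldsymbol\Sigma$ regular, and let $s_*=\min_\Lambda s$.

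1. If $s_*>1$, then $\mathbb E\,\Delta(\mathcal P)\to0$ for every algorithm of complexity at most $n^{1/240}$.
2. If $s_*<1$, then a spectral algorithm of complexity $O(\log n)$ on the linear kernel has $\liminf\mathbb E\,\Delta(\mathcal P)>0$.

Within this class of algorithms, the linear kernel detects the classes whenever anything does, except possibly at $s_*=1$. This holds for any fixed number of classes and any class proportions.

## IV. PRACTICAL APPLICATIONS

### A. Other Kernels and Embeddings

The lower bound extends to eigenvectors, although they are not polynomials of the data.

*Corollary 2:* Consider a $K$-class mixture under the assumptions of Theorem 1. Fix $d$ and let $\alpha=\varepsilon/100$. Let $\mathbf H=\mathbf H(\mathbf Y)$ be a symmetric $n\times n$ matrix. Suppose that, with probability tending to one,

$$\|\mathbf H\|\le1,\qquad\|\mathbf H-\tilde{\mathbf H}\|\le n^{-2\alpha},$$

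where $\tilde{\mathbf H}$ is symmetric and its entries are polynomials in $\mathbf Y$ of degree at most $n^\alpha$.

Let $\mathbf U$ hold orthonormal eigenvectors for $d$ consecutive eigenvalues of $\mathbf H$ that are separated from the others by at least $n^{-\alpha}$. Then the bounded Lipschitz distance between the empirical laws of the rows of $\sqrt n\,\mathbf U$ in any two classes tends to zero in probability, uniformly over all such $\mathbf U$.

The classes therefore have the same scatter plot, even if an oracle picks the eigenvectors. For $p$ proportional to $n$, the Gaussian kernel $\exp(-\|\mathbf y_i-\mathbf y_j\|^2/p)$ can be approximated to any polynomial accuracy in polylogarithmic degree. So can its normalized Laplacian with the trivial eigenvector removed, as studied in [6].

### B. The Cost of an Unknown Covariance

Take two balanced classes with means $\pm\boldsymbol\mu$ and $p/n\to1/8$. Let $\boldsymbol\Sigma$ have eigenvalues $1$ and $4$ in equal proportions, with $\boldsymbol\Sigma\boldsymbol\mu=\boldsymbol\mu$ and $u=\|\boldsymbol\mu\|^2$ fixed. Then

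$$s(1+u)=\frac1{16u^2}+\frac1{(3-u)^2}.$$

At $u=1$, spectral clustering has error $Q(\sqrt{11/21})\approx0.23$. For every $u\in[2,4]$ we have $s_*>1$, so all algorithms covered by Corollary 1 fail.

Moving the classes further apart can thus take the problem from easy to hard. If the covariance were known, whitening followed by spectral clustering would give an error below $5\%$ at $u=3$.

### C. Whitened Data

If $\mathbf C=\mathbf I$, then (3) gives $\mathcal V=O(p^{-1/2})$. For any fixed $\eta>0$, Theorem 1 therefore applies when

$$p/C_0\le n\le p^{(q+1)/2-\eta}.$$

With $r=1$ and $\|\mathbf M\|=1$ this is non-Gaussian component analysis. The bound of [17] is $n<p^{q/4-\eta}$, for even $q$. Its authors show that this exponent is optimal over all hidden laws, and ask whether further assumptions improve it. Our result shows that a fixed sub-Gaussian law does.

For two balanced classes we have $q=3$, and the range is $n\le p^{2-\eta}$. This proves the whitened case of the conjecture of Davis, Díaz and Wang [10] for polynomial threshold rules, up to the factor $p^\eta$. Their algorithm for well-separated classes uses $p^2$ samples up to logarithms, so the exponent $2$ matches.

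## V. PROOFS

We write $C$ for constants that depend only on the fixed parameters. Tensor norms are Frobenius norms. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$.

### A. Delocalization Without Regularity

*Lemma 1:* Assume (2) and that $|p/n-1|$ is bounded away from zero. Let $\mathbf Y_0$ have $n$ independent $\mathcal N(0,\mathbf C)$ rows. Let $\mathbf v_1,\dots,\mathbf v_p$ be a uniformly random orthonormal eigenbasis of $\mathbf Y_0^T\mathbf Y_0$. For every fixed $\xi\in(0,1)$, w.o.p.,

$$\kappa:=\sum_k\|\mathbf M^T\mathbf v_k\|^4\le n^\xi\,\mathcal V^2 .$$

*Proof:* Work in the basis $(\mathbf e_j)$. The columns of $\mathbf Y_0$ are then $\sqrt{t_l}\,\mathbf g_l$, with independent standard Gaussian $\mathbf g_l$. Put $\mathbf S=\mathbf Y_0^T\mathbf Y_0/n$ and $\mathbf K_0=n^{-1}\sum_lt_l\mathbf g_l\mathbf g_l^T$. Let $\mathbf K_0^{(l)}$ be the latter sum without its $l$-th term. For $z=E+i\eta$ with $\eta>0$, define

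$$m=\tfrac1n\operatorname{tr}(\mathbf K_0-z)^{-1},\qquad m_l=\tfrac1n\mathbf g_l^T(\mathbf K_0^{(l)}-z)^{-1}\mathbf g_l,\qquad N=n\eta\operatorname{Im}m .$$

The Schur complement and Sherman–Morrison formulas give

$$z\,[(\mathbf S-z)^{-1}]_{jj}=-\frac1{1+t_jm_j},\qquad 1+zm=\frac1n\sum_l\frac{t_lm_l}{1+t_lm_l}. \tag{7}$$

By the Gaussian singular value bounds, w.o.p. the nonzero eigenvalues of $\mathbf S$ lie in $[1/C,C]$.

*Step 1: relative concentration.* Removing one term changes the trace of the resolvent by at most $1/\eta$. Hence $\|(\mathbf K_0^{(l)}-z)^{-1}\|_F^2\le(N+1)/\eta^2$. By the Hanson–Wright inequality and a net in $z$, w.o.p.

$$|m_l-m|\le\frac{\sqrt{N+1}\,\log^2n+2}{n\eta}$$

for all $l$, all $|E|\le C$ and all $\eta\in[n^{-2},1]$. With $\vartheta=n^{-\xi/5}$, it follows that whenever $N\ge n^{\xi/2}$,

$$|m_l-m|\le\vartheta\operatorname{Im}m\le\vartheta\,|1+t_lm|/t_l. \tag{8}$$

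*Step 2: the denominators are not small.* Suppose $N\ge n^{\xi/2}$. By (7) and (8),

$$\Big|z+\frac1m-\frac1n\sum_l\frac{t_l}{1+t_lm}\Big|\le\frac{2\vartheta\operatorname{Im}m}{n|m|}\sum_l\frac{t_l}{|1+t_lm|^2}.$$

Put $\omega=-1/m$. Take imaginary parts, use $\eta>0$, and multiply by $|m|^2/\operatorname{Im}m$. This gives

$$T:=\frac1n\sum_l\frac{t_l^2}{|t_l-\omega|^2}\le1+\frac{2\vartheta}n\sum_l\frac{t_l|\omega|}{|t_l-\omega|^2}.$$

A term of the last sum is at most $2t_l^2/|t_l-\omega|^2$ if $t_l\ge|\omega|/2$, and at most $2$ otherwise. Thus $T\le1+4\vartheta T+4\vartheta p/n$, and so $T\le1+o(1)$.

If $|\omega-t_j|\le\sqrt\tau\,\delta_j/2$, then for all $l$,

$$|t_l-\omega|^2\le(1+\tau/4)\big((t_l-t_j)^2+\delta_j^2\big).$$

By (3) this would give $T\ge(1+\tau)/(1+\tau/4)$, a contradiction. Since $|1+t_jm|=|\omega-t_j|/|\omega|$ and $t_j\le C_0$, we conclude with (8) that

$$|1+t_jm_j|\ge\delta_j/C\quad\text{for all }j. \tag{9}$$

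*Step 3: eigenvector entries.* Let $\mathbf v$ be a unit eigenvector of $\mathbf S$ with eigenvalue $E>0$. Choose the smallest $\eta\in[n^{-2},1]$ for which $N\ge n^{\xi/2}$. It exists because $N\ge n/C$ at $\eta=1$. The spectral decomposition and (7) give

$$E\,v(j)^2\le\eta\operatorname{Im}\big(z[(\mathbf S-z)^{-1}]_{jj}\big)=\frac{\eta\,t_j\operatorname{Im}m_j}{|1+t_jm_j|^2}.$$

If $\eta>n^{-2}$, then $N=n^{\xi/2}$, so $\eta\operatorname{Im}m_j\le2n^{\xi/2-1}$. If $\eta=n^{-2}$, we use $t_j\operatorname{Im}m_j\le|1+t_jm_j|$ instead. In both cases (9) yields

$$v(j)^2\le Cn^{\xi/2-1}\delta_j^{-2}. \tag{10}$$

When $p>n$, the kernel of $\mathbf S$ has dimension at least $n/C$, and each of its basis vectors is uniform on its unit sphere. So (10) holds w.o.p. for these vectors too.

*Step 4: summation.* Changing the signs of columns of $\mathbf Y_0$ preserves its law, and changes the signs of the corresponding coordinates of every $\mathbf v_k$. By Hoeffding's inequality, w.o.p.

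$$\|\mathbf M^T\mathbf v_k\|^2\le\log^2n\sum_jv_k(j)^2\|\mathbf M^T\mathbf e_j\|^2\quad\text{for all }k.$$

Minkowski's inequality, (10) and $\sum_kv_k(j)^2=1$ now give

$$\sqrt\kappa\le\log^2n\sum_j\|\mathbf M^T\mathbf e_j\|^2\Big(\sum_kv_k(j)^4\Big)^{1/2}\le Cn^{\xi/4}\,\mathcal V\log^2n .\qquad\blacksquare$$

### B. A Smooth Substitute for the Sign

Let $F$ be a nonzero polynomial on $\mathbb R^{n\times r}$ and let $B\ge1$. Define

$$J(\mathbf X)=\big(B^{k/2}\nabla^kF(\mathbf X)\big)_{k\ge0},\qquad \Phi(\mathbf X)=\frac{F(\mathbf X)}{\|J(\mathbf X)\|}.$$

The vector $J$ lies in a finite-dimensional Hilbert space and never vanishes. We have $|\Phi|\le1$ and

$$|\operatorname{sgn}F-\Phi|\le1-\Phi^2,\qquad \mathbb 1_{\{F=0\}}\le1-\Phi^2. \tag{11}$$

*Lemma 2:* The function $\Phi$ is $B^{-1/2}$-Lipschitz. Let $\mathbf X$ and $\mathbf X^G$ have independent rows with laws $\pi$ and $\mathcal N(0,\mathbf I_r)$. For $\Psi\in\{\Phi,\Phi^2\}$,

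$$|\mathbb E\Psi(\mathbf X)-\mathbb E\Psi(\mathbf X^G)|\le C\sqrt n\,B^{-(q+1)/2},$$

where $C$ depends only on $\pi$ and $q$.

*Proof:* Differentiation shifts the components of $J$, so at every point

$$\|\nabla^jJ\|^2=\sum_kB^k\|\nabla^{k+j}F\|^2\le B^{-j}\|J\|^2. \tag{12}$$

The case $j=1$ shows that $\Phi$ and $\log\|J\|$ are $B^{-1/2}$-Lipschitz.

Let $\nabla_i$ denote differentiation in row $i$, and put $\rho_{ij}=\|\nabla_i^jJ\|/\|J\|$. By (12), $\sum_i\rho_{ij}^2\le B^{-j}$. The vector $\nabla_i^jJ$ is built from $\nabla_i^jF$ exactly as $J$ is built from $F$. So either it vanishes identically, or $\log\|\nabla_i^jJ\|$ is also $B^{-1/2}$-Lipschitz. Therefore the quantities

$$A_i=\sum_{j=1}^{q+1}\rho_{ij}B^{-(q+1-j)/2}$$

satisfy, for all $\mathbf X$ and $\mathbf X'$,

$$\sum_iA_i(\mathbf X)^2\le CB^{-(q+1)},\qquad A_i(\mathbf X')\le e^{2\|\mathbf X'-\mathbf X\|_F}A_i(\mathbf X). \tag{13}$$

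As a function of $J$, $\Psi$ is homogeneous of degree zero. Its $k$-th derivative has operator norm at most $C_k\|J\|^{-k}$, whatever the dimension. By the chain rule, $\|\nabla_i^{q+1}\Psi\|$ is bounded by a constant times a sum of products $\rho_{ij_1}\cdots\rho_{ij_k}$ with $j_1+\dots+j_k=q+1$. Bounding all factors but one by $\rho_{ij}\le B^{-j/2}$ gives

$$\|\nabla_i^{q+1}\Psi\|\le CA_i. \tag{14}$$

Let $\gamma=\mathcal N(0,\mathbf I_r)$, and let $\mathbf X^t$ have independent rows $\mathbf x_i^t$ with law $t\pi+(1-t)\gamma$. Write $\mathbf X^{t,i\to\mathbf x}$ for this matrix with row $i$ replaced by $\mathbf x$. Then

$$\frac d{dt}\mathbb E\Psi(\mathbf X^t)=\sum_i\mathbb E\int\Psi(\mathbf X^{t,i\to\mathbf x})\,(\pi-\gamma)(d\mathbf x).$$

Expand in $\mathbf x$ to order $q$ around $\mathbf x_i^t$. The Taylor polynomial integrates to zero, because the moments match. By (13) and (14), the remainder is at most

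$$C\|\mathbf x-\mathbf x_i^t\|^{q+1}e^{2\|\mathbf x-\mathbf x_i^t\|}A_i(\mathbf X^t).$$

Its integral is at most $Ce^{3\|\mathbf x_i^t\|}A_i(\mathbf X^t)$. All the $A_i$ are now evaluated at the same point. The Cauchy–Schwarz inequality and (13) bound the expected sum by $C\sqrt n\,B^{-(q+1)/2}$. Integrating over $t\in[0,1]$ ends the proof. $\blacksquare$

### C. Proof of Theorem 1

We use the following result of Kelley and Meka [18, Lemma 1.6]. Let $f$ be a polynomial of degree at most $D$ and $\mathbf g$ a standard Gaussian vector, in any dimension. With probability at least $1-\delta$,

$$\|\nabla^kf(\mathbf g)\|\le(CD^3/\delta)\,\|\nabla^{k-1}f(\mathbf g)\|\quad\text{for all }1\le k\le D, \tag{15}$$

where $C$ is an absolute constant.

*Reduction.* We may assume that $|p/n-1|\ge\tau/10$. Otherwise, enlarge the sample to size $\lceil(1+\tau/4)n\rceil$ and regard $f$ as a polynomial of the larger sample. With $\tau/2$ in place of $\tau$, the resolutions do not decrease, so the hypotheses still hold. We may also assume $f\not\equiv0$. Set

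$$D=n^{\varepsilon/40},\qquad B=n^{1/(q+1)+\varepsilon/3},\qquad L=CD^3n^{\varepsilon/10}.$$

Given $(\mathbf R,\mathbf Z)$, define

$$F(\mathbf X)=f\big((\mathbf X\mathbf M^T+\mathbf Z\boldsymbol\Sigma^{1/2})\mathbf R^T\big).$$

Given $\mathbf R$, the matrix $\mathbf Y^G$ is a nondegenerate Gaussian. Hence $f(\mathbf Y^G)\ne0$, and so $F\not\equiv0$, almost surely. Let $\Phi$ be built from $F$ as in Section V-B. The main step is to prove

$$\mathbb E\big[1-\Phi(\mathbf X^G)^2\big]=O(n^{-\varepsilon/10}). \tag{16}$$

*Derivatives in the data.* Given $\mathbf R$, we have $\mathbf Y^G=\mathbf G\mathbf C^{1/2}\mathbf R^T$ with $\mathbf G$ standard Gaussian. Since $\mathbf C\succeq\mathbf I$, the derivatives of $f$ in $\mathbf Y$ have norms at most those in $\mathbf G$. By (15), the event

$$\mathcal A=\big\{\|\nabla^kf(\mathbf Y^G)\|\le L^k|f(\mathbf Y^G)|\ \text{for all }k\big\}$$

has probability at least $1-n^{-\varepsilon/10}$. It depends on $\mathbf Y^G$ only.

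*Symmetry of the hidden directions.* Let $\mathbf W=(\mathbf w_1,\dots,\mathbf w_p)$ be a uniformly random orthonormal eigenbasis of $(\mathbf Y^G)^T\mathbf Y^G$. Given $(\mathbf Y^G,\mathbf W)$, the density of $\mathbf R$ with respect to Haar measure is proportional to

$$\exp\big(-\tfrac12\operatorname{tr}\mathbf C^{-1}\mathbf R^T(\mathbf Y^G)^T\mathbf Y^G\mathbf R\big).$$

This law is invariant under $\mathbf R\mapsto\mathbf W\operatorname{diag}(\sigma)\mathbf W^T\mathbf R$ for every $\sigma\in\{\pm1\}^p$. Put $\boldsymbol\beta_l=\mathbf M^T\mathbf R^T\mathbf w_l$. The joint law of $(\mathbf Y^G,\mathbf R\mathbf M)$ is thus unchanged if $\mathbf R\mathbf M$ is replaced by

$$\mathbf N_\sigma=\sum_l\sigma_l\mathbf w_l\boldsymbol\beta_l^T,$$

where the $\sigma_l$ are independent uniform signs.

The quantity $\kappa=\sum_l\|\boldsymbol\beta_l\|^4$ does not depend on these signs. The vectors $\mathbf R^T\mathbf w_l$ form the eigenbasis of Lemma 1 for $\mathbf Y_0=\mathbf Y^G\mathbf R$. Hence the event $\mathcal B=\{\sqrt\kappa\le n^{\varepsilon/12}\mathcal V\}$ holds w.o.p.

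*Derivatives in the labels.* For $\mathbf i\in\{1,\dots,n\}^k$, let $\mathbf T_{\mathbf i}\in(\mathbb R^p)^{\otimes k}$ be the block of $\nabla^kf(\mathbf Y^G)$ formed by derivatives in $\mathbf y_{i_1},\dots,\mathbf y_{i_k}$. With $\mathbf N=\mathbf R\mathbf M$, the chain rule gives

$$\|\nabla^kF(\mathbf X^G)\|^2=\sum_{\mathbf i}\mathbf T_{\mathbf i}^T(\mathbf N\mathbf N^T)^{\otimes k}\mathbf T_{\mathbf i}.$$

This is a function of $(\mathbf Y^G,\mathbf N)$, so we may replace $\mathbf N$ by $\mathbf N_\sigma$ and average over $\sigma$. Let $\mathbf Q_k=\mathbb E_\sigma(\mathbf N_\sigma\mathbf N_\sigma^T)^{\otimes k}$, and let $\sigma'$ be an independent copy of $\sigma$. Khintchine's inequality in a Hilbert space gives

$$\|\mathbf Q_k\|_{\rm op}^2\le\operatorname{tr}\mathbf Q_k^2=\mathbb E_{\sigma,\sigma'}\Big\|\sum_l\sigma_l\sigma_l'\boldsymbol\beta_l\boldsymbol\beta_l^T\Big\|_F^{2k}\le(2k\kappa)^k .$$

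On $\mathcal A\cap\mathcal B$, the average over $\sigma$ of $B^k\|\nabla^kF\|^2/F^2$ is therefore at most $\theta^k$ for $1\le k\le D$, where

$$\theta=BL^2\sqrt{2D}\;n^{\varepsilon/12}\,\mathcal V=O(n^{-\varepsilon/5}).$$

Since $1-\Phi^2\le\min\{1,\sum_{k\ge1}B^k\|\nabla^kF\|^2/F^2\}$, this proves (16).

*Conclusion.* Apply Lemma 2 conditionally on $(\mathbf R,\mathbf Z)$. Its error is $O(n^{-(q+1)\varepsilon/6})=O(n^{-\varepsilon/2})$. Taking $\Psi=\Phi^2$ shows that (16) also holds with $\mathbf X$ in place of $\mathbf X^G$. Taking $\Psi=\Phi$ and using (11) gives (5).

By (11) and the Lipschitz bound, the probability in (4) is at most

$$2\,\mathbb E[1-\Phi(\mathbf X)^2]+CB^{-1/2}=O(n^{-\varepsilon/10}).$$

For (6), condition on the randomness of the algorithm. Let $h_{ij}$ indicate that $i$ and $j$ are put together, and let $\psi_i=\mathbb 1_{\{i\in\mathcal C_a\}}-c_a$. The contribution of class $a$ to $\Delta(\mathcal P)$ is $n^{-2}\sum_{i,j}h_{ij}\psi_i\psi_j$.

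For $i\ne j$, the variable $\psi_i$ is centered and independent of $h_{ij}(\mathbf Y^{[i]})\psi_j$. By (4) and a union bound over the $D$ polynomials,

$$|\mathbb E\,h_{ij}\psi_i\psi_j|\le\mathbb P\big(h_{ij}(\mathbf Y)\ne h_{ij}(\mathbf Y^{[i]})\big)=O(Dn^{-\varepsilon/10}).$$

The terms $i=j$ contribute at most $1/n$, and (6) follows. $\blacksquare$

### D. Proof of Theorem 2

We may take $\mathbf R=\mathbf I$ and, passing to subsequences, assume that $d$ is constant. All limits are in probability.

*Gaussian latent variables.* Let $\mathbf Y_0=\mathbf X^G\mathbf M^T+\mathbf Z\boldsymbol\Sigma^{1/2}$, with $\mathbf g_l$ and $\mathbf K_0$ as in Lemma 1. Let $\mathcal J$ index the spike, and put $\mathbf K'=n^{-1}\sum_{l\notin\mathcal J}t_l\mathbf g_l\mathbf g_l^T$. Let $m$ now be the Stieltjes transform of the limiting spectral law of $\mathbf K'$. Put

$$\phi(\omega)=\omega+c\omega\int\frac{t\,d\nu(t)}{\omega-t},\qquad\text{so that }\phi'=1-s.$$

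We use two classical facts.

- If $\omega>0$ lies outside $\operatorname{supp}\nu$ and $\phi'(\omega)>0$, then $\phi(\omega)$ lies outside the limiting support and $m(\phi(\omega))=-1/\omega$ [24].
- Suppose a closed interval in $(0,\infty)$ lies in an open interval that avoids the limiting support and its finite-$n$ analogues for all large $n$. Then, almost surely, it eventually contains no eigenvalue [25].

The finite-$n$ analogue of $\phi$ converges to $\phi$, with its derivative, near $\ell$. Also $\lambda=\phi(\ell)$ is positive, because $m(\lambda)<0$. So, with probability tending to one, $\mathbf K'$ has no eigenvalue in a fixed interval around $\lambda$. For $\mathcal G=(\mathbf K'-\lambda)^{-1}$ we obtain

$$\tfrac1n\operatorname{tr}\mathcal G\to-\frac1\ell,\qquad \tfrac1n\operatorname{tr}\mathcal G^2\to m'(\lambda)=\frac1{\ell^2(1-s(\ell))}.$$

For $j\in\mathcal J$ put $\mathbf u_j=-\mathcal G\mathbf g_j/\sqrt{n\,m'(\lambda)}$. Concentration of quadratic forms shows that these vectors are asymptotically orthonormal, and that for $j,l\in\mathcal J$,

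$$\|(\mathbf K_0-\lambda)\mathbf u_j\|\to0,\qquad \mathbf g_l^T\mathbf u_j/\sqrt n\to\sqrt{1-s(\ell)}\;\mathbb 1_{\{j=l\}}.$$

By interlacing, $\mathbf K_0$ has at most $d$ eigenvalues in the interval. So it has exactly $d$, they converge to $\lambda$, and the $\mathbf u_j$ asymptotically span their eigenspace.

Gaussian regression gives

$$\mathbf X^G=\sum_{l\in\mathcal J}t_l^{-1/2}\mathbf g_l\mathbf e_l^T\mathbf M+\mathbf X',$$

with $(\mathbf X',\mathbf K')$ independent of $(\mathbf g_l)_{l\in\mathcal J}$. Thus $\mathbf X'^T\mathbf u_j$ is bounded in probability, and $(\mathbf X^G)^T(\mathbf u_j)_{j\in\mathcal J}/\sqrt n=\boldsymbol\Gamma+o(1)$.

*Transfer to $\pi$.* Both $\mathbf X^T\mathbf X/n$ and $(\mathbf X^G)^T\mathbf X^G/n$ tend to $\mathbf I$. So there is an orthogonal matrix $\mathbf O$, depending only on $(\mathbf X,\mathbf X^G)$, with $\|\mathbf X-\mathbf O\mathbf X^G\|=o(\sqrt n)$. The matrix $\mathbf Y=\mathbf X\mathbf M^T+\mathbf O\mathbf Z\boldsymbol\Sigma^{1/2}$ has the required joint law with $\mathbf X$, and $\|\mathbf K-\mathbf O\mathbf K_0\mathbf O^T\|\to0$. The eigenvalue claims follow.

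Choose the basis $\mathbf U$ so that $\mathbf U^T\mathbf Y\mathbf E$ is symmetric positive definite. Then $\mathbf U=\mathbf O(\mathbf u_j)_{j\in\mathcal J}+o(1)$, and so $\mathbf X^T\mathbf U/\sqrt n=\boldsymbol\Gamma+o(1)$.

Let $\boldsymbol\Pi$ project onto the orthogonal complement of the columns of $\mathbf X$. Given $\mathbf X$, the law of $\mathbf U$ is invariant under orthogonal maps fixing those columns. Hence

$$\boldsymbol\Pi\mathbf U=\mathbf F\,(\mathbf U^T\boldsymbol\Pi\mathbf U)^{1/2},$$

where $\mathbf F$ is a uniform $d$-frame in that complement. Realize $\mathbf F$ as the polar factor of $\boldsymbol\Pi\mathbf G$. Then $\mathbf F=\mathbf G/\sqrt n+o(1)$. Moreover $\mathbf U^T\boldsymbol\Pi\mathbf U=\mathbf I-\boldsymbol\Gamma^T\boldsymbol\Gamma+o(1)$ and $(\mathbf I-\boldsymbol\Pi)\mathbf U=\mathbf X\boldsymbol\Gamma/\sqrt n+o(1)$, which proves the theorem. $\blacksquare$

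### E. Proof of Corollary 1

Suppose $s_*>1$. The continuous functions

$$s_\delta(x)=c\int\frac{t^2\,d\nu(t)}{(t-x)^2+\delta^2}$$

increase to $s$ as $\delta\downarrow0$. By compactness, there are $\delta,\tau\in(0,1]$ with $s_\delta\ge1+2\tau$ near $\Lambda$. The sums in (3) converge uniformly to $s_\delta$, so $\delta_j\ge\delta$ for all $j$ and all large $n$. Thus $\mathcal V=O(n^{-1/2})$, and Theorem 1 applies with $q=2$ and $\varepsilon=1/6$.

Suppose $s(\ell)<1$ for some $\ell\in\Lambda$. By regularity, $\ell$ stays at a positive distance from the spectrum of $\boldsymbol\Sigma$. By interlacing, it is a spike with $d\le r$. The identity $(t_j-\boldsymbol\Sigma)\mathbf e_j=\mathbf M\mathbf M^T\mathbf e_j$ shows that $\|\boldsymbol\Gamma\|$ is bounded away from zero. Also $\|\boldsymbol\Gamma\|^2\le1-s(\ell)+o(1)$.

Take a polynomial $\chi$ of degree $O(\log n)$ such that $\|\chi(\mathbf K)-\mathbf U\mathbf U^T\|\le n^{-2}$ with probability tending to one. It exists because the spectral gap is fixed and $\|\mathbf K\|$ is bounded. Choose an index $i_0$ uniformly at random, and split the points according to the sign of $\chi(\mathbf K)_{i_0i}$.

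Pass to a subsequence along which $d$ is constant and $\boldsymbol\Gamma$ converges. By Theorem 2, row $i_0$ of $\sqrt n\,\mathbf U$ converges in law to a vector $\mathbf a$ with a density, so $\boldsymbol\Gamma\mathbf a\ne0$ almost surely. In the class with atom $\mathbf x$, the fraction of positive signs is asymptotically

$$Q\Big(-\mathbf x^T\boldsymbol\Gamma\mathbf a\,\big/\,\|(\mathbf I-\boldsymbol\Gamma^T\boldsymbol\Gamma)^{1/2}\mathbf a\|\Big).$$

The atoms affinely span $\mathbb R^r$, so these fractions are not all equal. Hence $\liminf\mathbb E\,\Delta(\mathcal P)>0$. $\blacksquare$

### F. Proof of Corollary 2

Consider the $O(n^{2\alpha})$ intervals $I\subset[-2,2]$ with endpoints on a grid of mesh $n^{-\alpha}/10$. For each one, take a polynomial $\chi_I$ of degree $O(n^\alpha\log n)$ that is within $n^{-2}$ of $\mathbb 1_I$ at all points of $[-2,2]$ at distance at least $n^{-\alpha}/4$ from the endpoints. Such polynomials come from the standard approximation of the sign function.

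Put $\mathbf P=\chi_I(\tilde{\mathbf H})$ and $f_{ij}=n(P_{ii}+P_{jj}-2P_{ij})$. For large $n$, the degree of $f_{ij}$ is at most $n^{\varepsilon/40}$. For two classes $a,b$ let

$$\psi_i=\frac{\mathbb 1_{\{i\in\mathcal C_a\}}}{c_a}-\frac{\mathbb 1_{\{i\in\mathcal C_b\}}}{c_b},\qquad Z_I=\frac1{n^2}\sum_{i,j}e^{-\max(f_{ij},0)/2}\,\psi_i\psi_j .$$

The exponential equals $\int_0^\infty\frac12e^{-t/2}\,\mathbb 1_{\{f_{ij}\le t\}}\,dt$. Expand $Z_I^2$, and resample one label in each term with four distinct indices. By (4), $\mathbb EZ_I^2=O(n^{-\varepsilon/10})$. Since $2\alpha<\varepsilon/10$, we get $\max_I|Z_I|\to0$ in probability.

For any $\mathbf U$ as in the statement, some interval $I$ contains exactly the chosen eigenvalues and has its endpoints at distance at least $n^{-\alpha}/3$ from the spectrum of $\mathbf H$. By the Davis–Kahan theorem, $\mathbf P-\mathbf U\mathbf U^T$ has nuclear norm $o(1)$.

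Let $\mathbf a_i$ be the rows of $\sqrt n\,\mathbf U$. The average over $(i,j)$ of $\big|f_{ij}-\|\mathbf a_i-\mathbf a_j\|^2\big|$ is at most four times that nuclear norm. Consequently, for $\boldsymbol\zeta\sim\mathcal N(0,\mathbf I_d)$,

$$\mathbb E_{\boldsymbol\zeta}\Big|\frac1n\sum_j\psi_j\,e^{\mathrm i\boldsymbol\zeta^T\mathbf a_j}\Big|^2=Z_I+o(1)\to0,$$

uniformly in $\mathbf U$. The two empirical laws have bounded second moments, since $n^{-1}\sum_j\|\mathbf a_j\|^2=d$. By tightness and the uniqueness of characteristic functions, their bounded Lipschitz distance tends to zero. $\blacksquare$

## VI. CONCLUSIONS

For Gaussian mixtures with a regular common covariance of unknown orientation, we have shown that the appearance of an isolated eigenvalue of the linear kernel marks the threshold for all polynomial threshold rules of small polynomial complexity. For general well-conditioned spectra, the visibility $\mathcal V$ gives a sufficient condition for their failure.

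Several questions remain open. We have not treated the critical point $s_*=1$, and we have not determined the best error rate above the threshold. Class-dependent covariances fall outside our comparison with Gaussian latent variables. Stochastic block models do as well, since their noise is not Gaussian.
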